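# The Best Ordering for Min-Diameter Splitting: Exact Worst-Case Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Alpert and Kahng cluster a data set by fixing one ordering of the objects and splitting it optimally into $k$ intervals, for each $k$. We determine what this restriction costs for the min-diameter objective, without cluster size bounds, when the ordering is chosen with unlimited computation but before $k$ is known. Under the triangle inequality, the best worst-case performance ratio is exactly $3+2\sqrt2$, even for binary data with Hamming distance. For Euclidean data of unrestricted dimension it is at least $1+\sqrt2$. For arbitrary dissimilarities no finite ratio is possible. However, some ordering attains the optimal $k$-cluster diameter with $k^4$ intervals for every $k$, and the exponent 4 is best possible. We find the second-order term of this exponent, and we find both exact constants when the best of $m$ orderings may be used.

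**Keywords:** Vertex ordering; Restricted partition; Diameter criterion; Hierarchical clustering; Online bidding; Worst-case analysis.

## 1. Introduction

An *instance* $(V,d)$ consists of $n$ objects and a symmetric dissimilarity $d$ that is positive on distinct pairs. For a partition $P$ of $V$ into $|P|$ clusters, $f(P)$ denotes the largest cluster diameter. We call an instance *metric* if $d$ satisfies the triangle inequality. (Alpert and Kahng (1997) reserve this word for Euclidean instances.) An *ordering* $\pi$ is a linear ordering or a tour of $V$, and a partition is *restricted* if its clusters are intervals of $\pi$. For real $k\ge1$ we compare:

- **The optimum** $\hat f(k)$: the least $f(P)$ over all partitions with $|P|\le k$.
- **The restricted optimum** $f_\pi(k)$: the least $f(P)$ over restricted partitions with $|P|\le k$.

Cluster sizes are unconstrained, and logarithms are to base 2.

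Alpert and Kahng (1997) compute $f_\pi(k)$ by dynamic programming, and they reuse one ordering for all $k$. Since the splitting is exact, any loss is due to the ordering. They try several ordering heuristics and find that the winner changes with $k$. This may mean that a better heuristic remains to be found, or that no ordering is good for every $k$. We therefore ask: *how good is the best ordering, and how much do extra intervals or extra orderings help?* To our knowledge, this question has not been studied.

Suppose that $m$ orderings are fixed in advance and the best of them is used for each $k$. Define

$$\rho_m=\Big(m+\sqrt{m^2+1}\Big)^{1/m}\,\frac{1+\sqrt{m^2+1}}{m},\qquad \tau_m=\frac{(m+1)^{1+1/m}}{m},$$

so that $\rho_1=3+2\sqrt2$ and $\tau_1=4$. We prove the following.

- **Keeping the number of clusters.** On metric instances, the best worst-case ratio is exactly $\rho_m$. For each smaller ratio there is a $\delta>0$ such that even $O(k^{1+\delta})$ intervals do not suffice (Theorem 5).
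- **Keeping the diameter.** On arbitrary instances, $k^{\tau_m}$ intervals suffice to attain $\hat f(k)$, whatever the value of $n$. No smaller exponent suffices (Theorem 6).
- **The second-order term.** For one ordering, the number of intervals needed to attain $\hat f(k)$ is $k^{4-(1+o(1))/(\log\log k)^2}$, in the sense of Theorem 7.

The upper bounds use linear orderings, and the lower bounds hold for tours.

Section 2 reviews related work. Section 3 formulates a bidding problem. Section 4 turns bids into orderings, and Section 5 gives instances on which every ordering can be turned back into bids. Section 6 derives the worst-case bounds, and Section 7 concludes.

## 2. Review of Hierarchical Approaches

A *hierarchy* is a nested sequence of partitions, one for each $k$. For metric instances, Charikar, Chekuri, Feder, and Motwani (2004) and Dasgupta and Long (2005) construct hierarchies with ratio 8 in polynomial time. Das and Kenyon-Mathieu (2009) gave a lower bound of 2. Arutyunova and Röglin (2025) proved that, with unlimited computation, the best ratio is exactly $3+2\sqrt2$. Bock (2022) independently obtained the same upper bound for the radius objective.

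**Remark 1:** Every partition in a hierarchy is restricted with respect to the leaf order of the dendrogram. Hence upper bounds pass from hierarchies to orderings, and lower bounds pass from orderings to hierarchies. ∎

**Remark 2:** Orderings can be strictly better than hierarchies. For points on a line, the sorted order is optimal for every $k$. For six equally spaced points, however, the optimal partitions into two and three clusters are unique and are not nested. ∎

Thus the upper bound $\rho_1$ is known, but the known lower bound does not imply a bound for orderings. Our lower bound contains that of Arutyunova and Röglin, and extends it to tours, to polynomially many extra clusters, and to several orderings. We borrow their idea of prescribing one partition for each scale and using shortest-path distances. Their instance is a recursive product, and their analysis follows the clusters of a hierarchy. Ours is a sparse random structure, and our analysis pairs objects that are close together in the ordering.

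## 3. The Bidding Formulation

Fix numbers $0<a_1<\dots<a_t$, whose indices we call *levels*, and a weight $w\in\{1,2\}$. A *bid set* is a set $B\subseteq\{1,\dots,t\}$ that contains $t$. For a level $i$, let $u$ be the least element of $B$ with $u\ge i$, and put

$$\mathrm{cost}_w(B,i)=a_u+w\sum_{j\in B,\ j<u}a_j .$$

**The Bidding Problem:** Given $m$ and $\rho$, find $m$ bid sets such that at every level $i$, one of them has cost at most $\rho a_i$.

The threshold for $\rho$ is

$$\Phi(m,w)=\min_{z>1}\ z^{1/m}\Big(1+\frac{w}{z-1}\Big).$$

Differentiation gives the minimizer $z=m+1$ for $w=1$, and $z=m+\sqrt{m^2+1}$ for $w=2$. Hence $\Phi(m,1)=\tau_m$ and $\Phi(m,2)=\rho_m$.

For $w=1$ this threshold is known from online bidding (Chrobak, Kenyon, Noga, and Young 2008) and from scheduling contract algorithms on $m$ processors (López-Ortiz, Angelopoulos, and Hamel 2014). We prove the finite form that we need for both weights.

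**Lemma 1:** *If $1\le\rho<\Phi(m,w)$, there are positive integers $a_1<\dots<a_t$ for which the bidding problem has no solution.*

**Proof:** Write $\Phi=\Phi(m,w)$ and fix $\rho'\in(\rho,\Phi)$. Choose a positive integer $A$ such that $\rho(x+1)+w\le\rho'x$ for all $x\ge A$. Let $a_i=A+i$, and suppose that $B_1,\dots,B_m$ is a solution.

Put $x_0=A$. While $x_{j-1}<a_t$, consider the level with value $x_{j-1}+1$. Some set $B_{e_j}$ has cost at most $\rho(x_{j-1}+1)$ there. Let $x_j>x_{j-1}$ be the value $a_u$ that this set uses. The process ends with $x_N=a_t$.

Give each set a *load*, initially 1, and at step $j$ add $x_j$ to the load of $B_{e_j}$. Let $\ell_j$ be that load just before the addition. Since $\ell_j-1$ is a sum of distinct smaller bids of $B_{e_j}$,

$$x_j+w\ell_j\le\rho(x_{j-1}+1)+w\le\rho'x_{j-1}.\tag{1}$$

Put $z_j=(\ell_j+x_j)/\ell_j$. The left side of (1) equals $x_j(1+w/(z_j-1))$, which is at least $\Phi x_jz_j^{-1/m}$. Therefore $x_j/x_{j-1}\le(\rho'/\Phi)z_j^{1/m}$.

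The product of all the $z_j$ is the product of the $m$ final loads, and by (1) each final load is at most $\rho'x_N$. Multiplying over $j$ gives

$$x_N/A\le(\rho'/\Phi)^N\rho'x_N .$$

So $N$ is bounded independently of $t$. But (1) also gives $A+t=x_N\le A(\rho')^N$, which fails for large $t$. ∎

## 4. Turning Bids into Orderings

Let $Q_1,\dots,Q_t$ be partitions of $V$, not necessarily nested. We call the clusters of $Q_i$ the *blocks* of level $i$. Let $B=\{u_1<\dots<u_s\}$ be a bid set. There are two ways to make the partitions $Q_{u_r}$ fit one ordering.

### 4.1 Merging

The first construction keeps the number of clusters and enlarges the diameters. It restates the construction of Arutyunova and Röglin (2025).

**Theorem 1:** *Let $d$ be metric, let $f(Q_i)\le a_i$, and let $|Q_1|\ge\dots\ge|Q_t|$. For every bid set $B$ there is a linear ordering $\pi$ with $f_\pi(|Q_i|)\le\mathrm{cost}_2(B,i)$ for all $i$.*

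**Proof:** Choose a representative in every block. For $x\in V$ put $x_0=x$, and let $x_r$ be the representative of the block of $Q_{u_r}$ that contains $x_{r-1}$. Sort $V$ lexicographically by $(x_s,\dots,x_1)$.

Since $x_r$ determines $x_{r+1},\dots,x_s$, the objects with a given value of $x_r$ form an interval. There are at most $|Q_{u_r}|$ such intervals, and $|Q_{u_r}|\le|Q_i|$ for $i\le u_r$. If $x_r=y_r$, then $x_{r-1}$ and $y_{r-1}$ share a block of level $u_r$. The triangle inequality gives $d(x,y)\le a_{u_r}+2\sum_{q<r}a_{u_q}$. ∎

### 4.2 Refining

The second construction keeps the diameters and enlarges the number of clusters. Here the bids are logarithms of cluster counts.

**Theorem 2:** *Let $d$ be arbitrary, let $|Q_i|\le2^{a_i}$, and let $f(Q_1)\ge\dots\ge f(Q_t)$. For every bid set $B$ there is a linear ordering $\pi$ with $f_\pi\big(2^{\mathrm{cost}_1(B,i)}\big)\le f(Q_i)$ for all $i$.*

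**Proof:** Sort the objects lexicographically by their blocks in $Q_{u_1},Q_{u_2},\dots,Q_{u_s}$. The objects that agree in the first $r$ keys form an interval contained in a block of $Q_{u_r}$. There are at most $2^{a_{u_1}+\dots+a_{u_r}}$ such intervals, and $f(Q_{u_r})\le f(Q_i)$ for $i\le u_r$. ∎

## 5. Turning Orderings into Bids

We now prove converses of both theorems. Throughout this section, $a_1<\dots<a_t$ are positive integers.

### 5.1 Metric Instances

Put

$$R=2(a_1+\dots+a_t),\qquad\gamma=(2t+2)^{-t},\qquad K=8Rt^R/\gamma^2 .$$

A *block system* is a set $V$ of $n$ points with partitions $Q_1,\dots,Q_t$. Its *incidence graph* $H$ has a vertex for each point and for each block of each level. Each point is joined to its block of level $i$ by an edge of length $a_i/2$. A path between two points therefore pays $a_i$ for each block of level $i$ that it visits.

Let $d(x,y)$ be the smaller of $R$ and the distance in $H$. Then $d$ is metric and $f(Q_i)\le a_i$. We call the system *sparse* if $H$ has no cycle of length less than $4tR$.

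**Lemma 2:** *Consider a sparse system whose blocks of level $i$ have at most $b_i$ points, where $1=b_0\le b_1\le\dots\le b_t$ and $n\ge Kb_t^R$. For every tour $\pi$ there is a bid set $B$ such that*

$$f_\pi\Big(\frac{n}{Kb_{i-1}^R}\Big)\ge\mathrm{cost}_2(B,i)\qquad\text{for all } i.$$

**Proof:** Two distinct points with $d(x,y)<R$ are joined by a unique path of length less than $R$. Define the *type* of the pair to be the highest level on that path. Pairs with $d(x,y)=R$ have type $t+1$.

A path of length less than $R$ visits fewer than $R$ blocks. If it uses only levels up to $u$, it has at most $tb_u$ choices for each successive point. Hence a set in which all pairs have type at most $u$ contains at most $\beta_u=R(tb_u)^R$ points.

Number the points along the tour, and apply the procedure of Figure 1.

> **Extract_Bids** $(V,d,\pi)$
>
> **Output:** $B\equiv$ a bid set
>
> **Variables:** $X_r\equiv$ points surviving stage $r$; $W_r\equiv$ window length
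>
> 1. Set $X_0=V$ and $u_0=0$.
> 2. **for** $r=1,2,\dots$, **while** $u_{r-1}<t$, **do** Steps 3–6.
> 3. Let $W_r$ be the least power of 2 with $W_r\ge4\beta_{u_{r-1}}/\gamma$.
> 4. Divide positions $1,\dots,n$ into consecutive *windows* of length $W_r$, the last possibly shorter.
> 5. In each window, choose a maximal family of disjoint pairs from $X_{r-1}$, each of type greater than $u_{r-1}$.
> 6. Let $h$ be the most frequent type among all chosen pairs, and keep only the pairs of type $h$. Let $X_r$ be the set of their points, and set $u_r=\min(h,t)$.
> 7. **return** $B=\{u_1,u_2,\dots\}$.

Figure 1. The Extract_Bids procedure.

There are at most $t$ stages. The lengths $W_r$ are nondecreasing powers of 2, so each window lies inside a window of every later stage. Also $W_r<8\beta_{u_{r-1}}/\gamma\le n$.

Step 5 leaves at most $\beta_{u_{r-1}}$ points of $X_{r-1}$ unpaired in each window. There are at most $2n/W_r$ windows, so at most $\gamma n/2$ points are unpaired in all. It follows by induction that $|X_r|\ge(2t+2)^{-r}n\ge\gamma n$. The number of windows of stage $r$ that contain a kept pair is therefore at least

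$$\gamma n/W_r>n/(Kb_{u_{r-1}}^R).\tag{2}$$

We claim that each such window has diameter at least

$$a_{u_r}+2(a_{u_1}+\dots+a_{u_{r-1}}).\tag{3}$$

Let $\{x,y\}$ be a kept pair in the window. Since (3) is less than $R$, the claim is immediate if the pair has type $t+1$. Otherwise, let $O$ be a block of level $u_r$ on the path from $x$ to $y$.

We will move each of $x$ and $y$ at most $r-1$ times, each time to its partner in a kept pair of an earlier stage. Let $T$ be the union of the path from $x$ to $y$ and the paths of the pairs used. This graph is connected and has total length less than $2tR$. By sparseness, $T$ is a tree and its paths are shortest paths of $H$. We proceed by downward induction on $q$.

**Inductive Hypothesis:** There is a point $x^{(q)}\in X_q$ in the window, on the same side of $O$ in $T$ as $x$, whose path to $O$ contains blocks of all the levels $u_q,\dots,u_{r-1}$.

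**Basis** ($q=r$): Take $x^{(r)}=x$.

**Induction:** Let $v=x^{(q+1)}$, which lies in $X_{q+1}\subseteq X_q$. If the path from $O$ to $v$ contains a block of level $u_q$, take $x^{(q)}=v$. Otherwise let $x^{(q)}$ be the partner $v'\in X_q$ of $v$ at stage $q$. It lies in the same window, because windows are nested.

The path from $v$ to $v'$ has highest level exactly $u_q$. It therefore avoids $O$, so $v'$ is on the same side of $O$ as $v$. In a tree, each of the three paths among $O$, $v$, and $v'$ is contained in the union of the other two. Consequently the path from $O$ to $v'$ retains every block of level greater than $u_q$ on the path from $O$ to $v$. It also contains the blocks of level $u_q$ between $v$ and $v'$. This proves the hypothesis.

Apply the same argument to $y$. The path from $x^{(1)}$ to $y^{(1)}$ passes through $O$, and on each side of $O$ it visits blocks of levels $u_1,\dots,u_{r-1}$. This proves the claim.

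Finally, let $u_{r-1}<i\le u_r$. A restricted partition with at most $n/(Kb_{i-1}^R)$ clusters cuts the tour in at most that many places. Since $b_{i-1}\ge b_{u_{r-1}}$, one of the windows counted in (2) is not cut. The cluster containing it has diameter at least (3), which is $\mathrm{cost}_2(B,i)$. ∎

It remains to construct sparse systems with few blocks. We use the deletion method of Erdős (1959). For binary data we then pass to a mod 2 covering graph, a device used by Arzhantseva, Guentner, and Špakula (2012) to embed graphs of large girth.

**Theorem 3:** *There is a $\delta>0$, depending only on $a_1,\dots,a_t$, such that the following hold for every $C\ge1$.*

*(a) There are a metric instance and integers $k_1,\dots,k_t$ with $\hat f(k_i)\le a_i$, such that every tour $\pi$ has a bid set $B$ with $f_\pi(Ck_i^{1+\delta})\ge\mathrm{cost}_2(B,i)$ for all $i$.*

*(b) With $Ck_i$ in place of $Ck_i^{1+\delta}$, the instance can be a set of binary vectors, with $d$ equal to half the Hamming distance.*

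**Proof:** (a) Put $\theta_0=0$ and $\theta_i=\theta(R+1)^{i-1}$, where $\theta>0$ is chosen so that $4tR\theta_t\le1/2$. Then $\theta_i-R\theta_{i-1}\ge\theta$ for every $i\ge1$.

For large $N$, let $k_i=\lceil N^{1-\theta_i}\rceil$. Take $N$ points, and independently for each point and each level $i$, place the point in one of $k_i$ blocks uniformly at random. By Chernoff's bound, with probability tending to 1 every block of level $i$ has at most $b_i=2N^{\theta_i}$ points.

A cycle through $s$ points is specified by those points and by $s$ blocks. A block of level $i$ can be chosen in $k_i$ ways, and it contains its two neighbors on the cycle with probability $k_i^{-2}$. These incidences are independent unless they are incompatible. So the expected number of such cycles is at most $(tN^{\theta_t})^s$. A cycle of length less than $4tR$ has $s<4tR$, so the expected number of short cycles is $O(\sqrt N)$.

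Choose an outcome that obeys the size bounds and has at most $N/2$ short cycles. Delete a point from each short cycle, and discard empty blocks. The result is a sparse system with $n\ge N/2\ge Kb_t^R$ and $\hat f(k_i)\le a_i$. Moreover,

$$\frac{n}{Kb_{i-1}^R}=\Omega\big(N^{1-R\theta_{i-1}}\big)=\Omega\big(N^\theta k_i\big),\tag{4}$$

which exceeds $Ck_i^{1+\theta/2}$ for large $N$. Lemma 2 gives (a) with $\delta=\theta/2$.

(b) Let $H$ be the incidence graph just constructed, with edge set $E$. Define a graph $H'$ on the pairs $(v,Z)$, where $v$ is a vertex of $H$ and $Z\subseteq E$. For each edge $e=vv'$ and each $Z$, join $(v,Z)$ to $(v',Z\triangle\{e\})$ by an edge of the same length as $e$.

Then $H'$ is the incidence graph of a block system with the same block sizes, and with $2^{|E|}$ times as many points and blocks. A cycle of $H'$ projects to a non-backtracking closed walk in $H$ of the same length, so the new system is sparse. Let $d'$ be its metric. If each $k_i$ is multiplied by $2^{|E|}$, then (4) and Lemma 2 give the required lower bounds for $d'$.

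Represent the point $(x,Z)$ by a binary vector with the following coordinates:

- for each edge $e\in E$ at a block of level $i$, $a_i$ copies of the bit indicating whether $e\in Z$;
- for each component of $H'$, $R$ copies of the bit indicating whether the point lies in it.

Let $d$ be half the Hamming distance. Two points in a common block of level $i$ have $d=a_i$, so the upper bounds on $\hat f$ hold. It remains to show that $d\ge d'$.

Since $d'\le R$, we need only consider distinct points $(x,Z)$ and $(y,Z')$ with $d<R$. They lie in one component, and $d$ is the total length of $Z\triangle Z'$. This edge set is too short to contain a cycle, so it is a forest. It is also the mod 2 sum of a walk from $x$ to $y$, so only $x$ and $y$ can have odd degree in it. It is therefore a single path from $x$ to $y$. This path lifts to a path from $(x,Z)$ to $(y,Z')$ in $H'$, which shows that $d'\le d$. ∎

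### 5.2 Arbitrary Dissimilarities

Let $k_i=2^{a_i}$ and $V=\prod_{i=1}^t\{1,\dots,k_i\}$. Fix any numbers $D_0>D_1>\dots>D_t>0$. For $x\ne y$, put $d(x,y)=D_j$, where $j$ is the largest coordinate in which $x$ and $y$ agree, and $j=0$ if there is none. Grouping the points by coordinate $i$ shows that $\hat f(k_i)\le D_i$.

**Theorem 4:** *Every tour of this instance has a bid set $B$ such that, for all $i$, each restricted partition $P$ with $f(P)<D_{i-1}$ satisfies*

$$|P|\ge2^{\mathrm{cost}_1(B,i)}/t^{t+1}.$$

**Proof:** Let $N_i$ be the least size of a restricted partition with $f<D_{i-1}$, so that $N_1\le\dots\le N_t$. Start with $X_0=V$ and $u_0=0$.

While $u_{r-1}<t$, put $i=u_{r-1}+1$ and take a restricted partition $P_r$ that attains $N_i$. Choose a reference point in each of its clusters. Every point agrees with its reference point in some coordinate that is at least $i$. Hence there is one coordinate $u_r\ge i$ in which at least $|X_{r-1}|/t$ points of $X_{r-1}$ agree with their reference points. Let $X_r$ be the set of these points. The levels $u_r$ form a bid set $B$.

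The cuts of $P_1,\dots,P_r$ together divide the tour into at most $rN_{u_{r-1}+1}$ intervals. Within each of these intervals, the points of $X_r$ agree in all the coordinates $u_1,\dots,u_r$. Therefore

$$\frac{n}{t^r}\le|X_r|\le rN_{u_{r-1}+1}\cdot\frac{n}{k_{u_1}\cdots k_{u_r}}.$$

For $u_{r-1}<i\le u_r$, this gives $N_i\ge N_{u_{r-1}+1}\ge k_{u_1}\cdots k_{u_r}/t^{t+1}$. ∎

## 6. Worst-Case Results

### 6.1 The Two Constants

For a family $\Pi$ of orderings, write $f_\Pi(k)=\min_{\pi\in\Pi}f_\pi(k)$.

Both upper bounds use the same bids. Let $z$ attain $\Phi(m,w)$, let $\alpha=z^{1/m}$, and suppose that $a_{i+1}=\alpha a_i$. For $e=1,\dots,m$, let $B_e$ consist of $t$ and the levels congruent to $e$ modulo $m$. For $i\equiv e\pmod m$, summing a geometric series gives

$$\mathrm{cost}_w(B_e,i)\le a_i\Big(1+\frac{w}{z-1}\Big)=\Phi(m,w)\,\frac{a_i}{\alpha}.\tag{5}$$

**Theorem 5:**

*(a) Every metric instance has a family $\Pi$ of $m$ linear orderings with $f_\Pi(k)\le\rho_m\hat f(k)$ for all $k$.*

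*(b) For $1\le\rho<\rho_m$ there is a $\delta>0$ with the following property. For every $C\ge1$ there is a metric instance on which every family $\Pi$ of $m$ tours has $f_\Pi(Ck^{1+\delta})>\rho\hat f(k)$ for some integer $k$.*

*(c) With $Ck$ in place of $Ck^{1+\delta}$, part (b) holds for binary vectors under Hamming distance. For the same vectors under Euclidean distance, it holds with $\sqrt\rho$ in place of $\rho$.*

**Proof:** (a) Let $d_0$ be the least positive distance. Put $a_i=d_0\alpha^i$, and take $t$ so that $a_t\ge\hat f(1)$. Let $Q_i$ have the fewest clusters subject to $f(Q_i)\le a_i$, and apply Theorem 1 to each $B_e$.

For $k<n$, let $i$ be the least level with $a_i\ge\hat f(k)$. Then $|Q_i|\le k$ and $a_i/\alpha\le\hat f(k)$, so (5) gives the bound. For $k\ge n$ both sides are zero.

(b), (c) Take $a_1,\dots,a_t$ from Lemma 1 with $w=2$, and use the instances of Theorem 3. The $m$ tours yield $m$ bid sets. At some level $i$, all of these have cost greater than $\rho a_i\ge\rho\hat f(k_i)$. For the last assertion, the Euclidean distance between binary vectors is the square root of their Hamming distance. ∎

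**Theorem 6:**

*(a) Every instance has a family $\Pi$ of $m$ linear orderings with $f_\Pi(k^{\tau_m})\le\hat f(k)$ for all integers $k\ge1$.*

*(b) Let $1\le\tau<\tau_m$. For all $C\ge1$ and $\Lambda>1$, there is an instance on which every family $\Pi$ of $m$ tours has $f_\Pi(Ck^\tau)\ge\Lambda\hat f(k)>0$ for some integer $k$.*

*(c) For some $\Lambda>1$ depending only on $m$ and $\tau$, the instance in (b) can be metric. If $\Lambda>1$ may also depend on $C$, it can be Euclidean.*

**Proof:** (a) Put $a_i=\alpha^i$, and take $t$ so that $2^{a_t}\ge n$. Let $Q_i$ attain $\hat f(2^{a_i})$, and apply Theorem 2 to each $B_e$. For $2\le k\le n$, let $i$ be the least level with $a_i\ge\log k$. Then $f(Q_i)\le\hat f(k)$ and $a_i/\alpha\le\log k$, so (5) gives the bound. The remaining values of $k$ are trivial.

(b) Apply Lemma 1 with $w=1$ and a ratio $\tau'\in(\tau,\tau_m)$. Multiply all the $a_i$ by an integer large enough that $k_1^{\tau'-\tau}\ge Ct^{t+1}$; the bidding problem still has no solution. Use the instance of Theorem 4 with $D_j=\Lambda^{-j}$. At some level $i$, every tour in $\Pi$ needs more than $k_i^{\tau'}/t^{t+1}\ge Ck_i^\tau$ intervals to reach a diameter below $D_{i-1}$. Finally, $D_{i-1}=\Lambda D_i\ge\Lambda\hat f(k_i)$, and $\hat f(k_i)>0$ because $k_i<n$.

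(c) With $\Lambda=2^{1/t}$, all dissimilarities lie in $[1/2,1]$, so the instance is metric. As $\Lambda\to1$ with $V$ fixed, they tend to the distances of a regular simplex. The Gram matrix of its edge vectors at a vertex is positive definite, and remains so under small perturbations. Hence the instance is Euclidean for $\Lambda$ close enough to 1. ∎

**TABLE 1.** Worst-case constants for the best of $m$ orderings.

| $m$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| Ratio $\rho_m$ (metric instances) | 5.83 | 3.33 | 2.54 | 2.16 | 1.94 | 1.49 |
| Exponent $\tau_m$ (all instances) | 4.00 | 2.60 | 2.12 | 1.87 | 1.72 | 1.40 |

Three consequences are worth recording.

- Gonzalez (1985) attains ratio 2 on metric instances. No method that splits a single ordering for all $k$ can match this guarantee, even on Euclidean data of unrestricted dimension, because $\sqrt{\rho_1}=1+\sqrt2>2$.
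- On general metric instances, exactly five orderings are needed to guarantee ratio 2.
- The partitions built in Section 4 are nested. By Remark 1, Theorems 5 and 6 therefore also give the exact constants for the best of $m$ hierarchies.

### 6.2 The Second-Order Term

Although the exponent 4 cannot be replaced by a smaller constant, it can be lowered by a quantity that tends to zero. Put

$$g_c(k)=k^{\,4-c/(\log\log k)^2}.$$

The lower bound below uses a discrete form of the oscillation criterion of Kneser (1893).

**Theorem 7:** *If $0<c<1$, there is a constant $C$ such that every instance has a linear ordering $\pi$ with $f_\pi(Cg_c(k))\le\hat f(k)$ for all integers $k\ge4$. If $c>1$, there is no such constant, even for tours.*

**Proof:** Let $c<1$. Put $s_r=2^r\sqrt r$ and $a_r=s_r-s_{r-1}$, with $t$ large enough that $2^{a_t}\ge n$. Let $Q_r$ attain $\hat f(2^{a_r})$, and apply Theorem 2 with every level in $B$. If $a_r<\log k\le a_{r+1}$, then $2^{s_{r+1}}$ intervals attain $\hat f(k)$. Now

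$$4a_r-s_{r+1}=2^{r+1}\big(2\sqrt r-\sqrt{r-1}-\sqrt{r+1}\big)=(1+o(1))\,a_r/r^2 .$$

For large $r$ we also have $\log\log k\ge r$. Hence $s_{r+1}\le(4-c/r^2)a_r\le\log g_c(k)$. The constant $C$ absorbs the finitely many remaining values of $k$.

Now let $c>c'>c''>1$, and suppose that a constant $C$ exists. For a large integer $M$, put

$$a_i=\big\lceil2^M(1+M^{-7})^{i-1}\big\rceil,$$

ending at the first $t$ with $a_t\ge2^{M^3}$. Then $t=O(M^{10})$. Applying Theorem 4 to the supposed tour gives a bid set $B$ with

$$\mathrm{cost}_1(B,i)\le\Big(4-\frac{c}{\log^2a_i}\Big)a_i+O(M^{11})\qquad\text{for all } i.$$

Let $x_1<\dots<x_N=a_t$ be the values of its bids, and put $s_r=x_1+\dots+x_r$. Level 1 gives $s_1\le5\cdot2^M$. For $1\le r<N$, the level just above $x_r$ gives

$$s_{r+1}\le\Big(4-\frac{c'}{\log^2x_r}\Big)x_r,$$

because the errors are $O(M^{-7})x_r$, whereas $1/\log^2x_r\ge M^{-6}$. In particular, $x_r\ge s_{r+1}/4$. Put $v_r=s_r/2^r$ and $v_0=0$. Since $x_r=s_r-s_{r-1}$, we obtain

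$$v_{r+1}-2v_r+v_{r-1}\le-\frac{c'\,v_{r+1}}{4\log^2x_r}.\tag{6}$$

Thus $v$ is concave, so $v_r\le rv_1$ and $x_r\le5r\,2^{M+r}$. This has two consequences for large $M$. First, $N\ge M^3/2$. Second, for $r\ge M^2$ the right side of (6) is at most $-c''v_{r+1}/(4r(r+1))$.

Define $\xi_r=r(v_r-v_{r-1})/v_r$. Concavity and $v_0=0$ give $\xi_r\le1$. For $r\le N/2$, concavity also gives $0<v_{2r}\le v_r(1+\xi_r)$, so $\xi_r>-1$.

For $M^2\le r<\lfloor M^3/4\rfloor$, multiply (6) by $r(r+1)/v_{r+1}$ to get

$$r\xi_{r+1}-(r+1)\xi_r+\xi_r\xi_{r+1}\le-c''/4 .$$

Rearranging,

$$(r+\xi_r)(\xi_{r+1}-\xi_r)\le\xi_r-\xi_r^2-\frac{c''}4\le-\frac{c''-1}{4}.$$

So $\xi$ falls by at least $(c''-1)/(4(r+1))$ at each such step. The total fall tends to infinity with $M$, which contradicts $|\xi_r|\le1$. ∎

## 7. Conclusion

We have determined the worst-case cost of requiring min-diameter clusters to be intervals of orderings fixed before $k$ is known. With $m$ orderings, keeping the number of clusters costs a factor of $\rho_m$ in diameter on metric instances. Keeping the diameter raises the number of clusters to the power $\tau_m$ on arbitrary instances. Although an ordering can outperform every hierarchy on a particular data set, the two structures have the same worst-case constants.

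Three limitations remain. Our constructions start from optimal partitions, so they are not polynomial-time algorithms; starting from the partitions of Gonzalez (1985) makes them polynomial and doubles the diameter bounds. For one ordering of Euclidean data, we have only placed the ratio between $1+\sqrt2$ and $3+2\sqrt2$. Finally, for metric instances we have found both ends of the tradeoff between the ratio and the exponent, but not the curve that joins them.
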